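# Scheduling Updates of Multi-Component Services: Regret Exponents for an Unknown Joint Function of Age

Claude

*Autonomous unpublished manuscript*

**Abstract:** A service hosted at the edge often has $d$ components that are updated separately but used together. We study update scheduling when user satisfaction is an unknown nonincreasing function of the whole vector of ages. Update costs are known, bounded and nondecreasing in age, and any set of components may be updated in a time-slot. Regret is measured against the best schedule for $T$ time-slots. Up to logarithmic factors, we show that the minimax regret is $T^{3/5}$ for two components and $T^{2/3}$ for three. For every fixed $d\ge16$, it is $T^{1-1/D}$ with $D$ between $d-\log_2d-9$ and $d-\log_2d+7$. The guarantees are statistical: our policies know $T$ and are not claimed to be computationally efficient.

**Keywords:** edge computing, age of information, multi-arm bandits, scheduling, minimax regret

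## 1. Introduction

Narayana, Ravikanti, Deshpande and Moharir [1] ask how to schedule costly updates of an edge service when the value of freshness must be learned from user feedback. They describe the service by a single age. The applications that motivate them, however, have several parts. An online shop has a catalogue, a price list and code, and each can be fetched on its own. These parts interact: current prices are of little use with an outdated catalogue. The user reports only whether the service as a whole was satisfactory.

We therefore consider a service with $d$ components. We keep the binary feedback, the known increasing costs and the monotone rewards of [1], and we normalize costs to $[0,1]$. The mean reward is an arbitrary nonincreasing function of the age vector. We assume no separability or smoothness and put no cap on the ages. Any set of components can be updated in a time-slot.

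Let $\mathcal R_d(T)$ be the minimax regret against the best schedule. We prove that

$$\mathcal R_2(T)=\tilde\Theta(T^{3/5}),\qquad \mathcal R_3(T)=\tilde\Theta(T^{2/3}),$$

and that, for every fixed $d\ge16$,

$$\Omega\Big(T^{1-\frac1{d-\log_2d-9}}\Big)\le\mathcal R_d(T)\le\tilde O\Big(T^{1-\frac1{d-\log_2d+7}}\Big).$$

Thus the horizon needed to bring the regret per time-slot down to $\varepsilon$ is $(1/\varepsilon)^{d-\log_2d+O(1)}$.

The first two rates equal $T^{(d+1)/(d+3)}$, which is a lower bound for every $d\ge2$. This formula fails for large $d$ because the reward function can make a few components act as a clock for the others. Each additional component squares the length of time that such a clock can enforce. About $\log_2d$ components then suffice to turn the remaining ones into an unstructured search problem. Our upper bound shows that this overhead cannot be avoided.

### 1.1 *Related Work*

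For one component and inter-update times of at most $M$, [1] gives gap-dependent regret bounds. Learning a single renewal interval is also studied in [2, 3]. Recharging bandits [4] and synchronization bandits [5] have many ages, but their objective is a sum of terms with one age each, and feedback is attributed to individual terms.

Joint functions of the age vector arise in remote inference. Zhang, Sun and Ji [6] compute optimal schedules when the function is known. Shisher et al. [7] also treat unknown functions, through approximation by functions of one age. Tripathi and Modiano [8] allow adversarial joint functions in a system that is reset after each epoch. They treat schedules as experts, which under bandit feedback gives a bound exponential in the epoch length. In their multi-source models, these three works limit the number of transmissions per time-slot, whereas we follow [1] and charge for them.

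We know of no earlier minimax rate for an unknown joint function of ages. One can cap the ages at $M$ and estimate the $M^d$ states separately, as generic algorithms for deterministic Markov decision processes do [9]. Balancing $\sqrt{M^dT}$ against the truncation loss $T/M$ gives $T^{1-1/(d+2)}$. This is $T^{3/4}$ for $d=2$ and $T^{4/5}$ for $d=3$.

Our proofs borrow several ideas. Algorithm 1 uses the optimism of UCB [10]. The induction in Lemma 2 resembles Rackoff's argument for vector addition systems [11]. The repeated squaring in Lemma 5 is in the spirit of Lipton's construction [12], and our programs are restricted timed automata [13]. Algorithm 2 uses block-average confidence bands for monotone functions [14] and the geometry of entropy projections [15], as in boosting [16]. Theorem 5 hides a bump under a known slope, as in [17].

## 2. Setting

### 2.1 *System Model*

A service has $d\ge2$ components. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$, denote the all-ones vector by $\mathbf 1$, and compare vectors coordinatewise. In time-slot $t$, the scheduler updates a set $S(t)\subseteq[d]$.

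**Definition 1 (Age Vector).** *The age vector $a(t)\in\mathbb N^d$ satisfies $a_i(t+1)=1$ if $i\in S(t)$, and $a_i(t+1)=a_i(t)+1$ otherwise.*

**Definition 2 (Cost).** *The cost in time-slot $t$ is $c(t)=\sum_{i\in S(t)}c_i(a_i(t))$.*

**Assumption 1.** *Each $c_i:\mathbb N\to[0,1]$ is known and nondecreasing.*

**Definition 3 (Reward and Utility).** *Given the past, the observed reward $r(t)$ is Bernoulli with mean $\mu(a(t))$. The utility is $r(t)-c(t)$.*

**Assumption 2.** *The unknown function $\mu:\mathbb N^d\to[0,1]$ is nonincreasing in each coordinate.*

### 2.2 *Performance Metric*

A *schedule* is a sequence of update sets. Its *value* is $\sum_t[\mu(a(t))-c(t)]$. Let $V_n$ be the largest value of a schedule of $n$ time-slots that starts from $\mathbf 1$. A policy may use $T$, the costs, past rewards and internal randomness.

**Definition 4 (Utility Regret).** *The regret of a policy $\mathrm P$ and the minimax regret are*

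$$\mathcal R^{\mathrm P}(T)=V_T-\mathbb E\sum_{t=1}^T[r(t)-c(t)],\qquad \mathcal R_d(T)=\sup_c\,\inf_{\mathrm P}\,\sup_\mu\,\mathcal R^{\mathrm P}(T),$$

*where $c$ and $\mu$ range over Assumptions 1 and 2.*

### 2.3 *Initial Conditions*

**Assumption 3.** *All components are fresh at the start, i.e., $a(1)=\mathbf 1$.*

### 2.4 *Goal*

We seek the growth of $\mathcal R_d(T)$ for fixed $d$ as $T\to\infty$. Assumptions 1–3 hold throughout. Implied constants depend only on $d$, and $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$. The horizon is taken to be sufficiently large in terms of $d$.

## 3. Main Results and Discussion

We state the results here and prove them in Section 4. Put $\nu=\lceil\log_2d\rceil$.

### 3.1 *Near-Optimal Schedules on a Small Grid*

An *episode* is a schedule of $\Lambda$ time-slots that starts from $\mathbf 1$ and updates every component in its last time-slot. Given $G\subset\mathbb N^d$, a *labelled episode* is an episode together with labels $\gamma(t)\in G$ such that $\gamma(t)\ge a(t)$. Its *labelled value* is $\sum_t[\mu(\gamma(t))-c(t)]$, which is at most its value.

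Call $\Lambda$ *admissible* if $\Lambda=z^{2^{\nu+2}}$ for an even integer $z\ge2\cdot d!$.

**Theorem 1.** *For every admissible $\Lambda$, there is a set $G$, depending only on $d$ and $\Lambda$, with*

$$|G|=O\big(\Lambda^{d-\log_2d+4}\big),$$

*such that every instance has a labelled episode of labelled value at least $V_\Lambda-(4\nu+3)d$.*

It therefore suffices to learn about $\mu$ through the labels in $G$, although $\mu$ may jump between neighbouring states.

### 3.2 *Our Policies: Grid-UCB and Entropy Elimination*

Let $D=d-\log_2d+7$. The first policy uses the largest admissible $\Lambda\le T^{1/D}$ and the set $G$ of Theorem 1.

**Algorithm 1: Grid-UCB**

1. File each reward under the label of its time-slot. Split the rewards of each label into consecutive batches of size $\Lambda^2$.
2. Before each episode, set $U(\gamma)$ to the mean of the latest completed batch of $\gamma$ plus $\sqrt{2\log T}/\Lambda$. If no batch is complete, take the mean to be 1.
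3. Play a labelled episode that maximizes $\sum_t[U(\gamma(t))-c(t)]$.

**Theorem 2.** *For every $d\ge2$, Grid-UCB has regret $O\big(T^{1-1/(d-\log_2d+7)}\sqrt{\log T}\big)$ on every instance.*

For small $d$, we obtain the exact exponent by adapting the resolution to the data. Put

$$\beta=\max\{1/2,\,d-2\},\quad \Lambda=\lceil T^{1/(\beta+2)}\rceil,\quad h=\lceil\sqrt\Lambda\rceil,\quad\kappa=\lceil\log^2T\rceil .$$

A *run* of an episode is a maximal stretch of time-slots with no update except in the last one. It visits $x,x+\mathbf 1,\dots,x+(\ell-1)\mathbf 1$, where $\min_jx_j=1$. Let $i$ be the first index of a largest coordinate of $x$. The *level* of the run is $v=x_i$. Its *type* is $(i,y)$, where $y$ agrees with $x$ except that

$$y_i=\min\{v,\ \max(h,\ \max_{j\ne i}x_j)\}.$$

The *resolution* of the type is $k=\kappa$ if $y_i<h$, and $k=\kappa\lceil\Lambda/y_i\rceil$ otherwise. Let $K$ be the sum of the resolutions of all types.

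Let $s(m)$ be the largest power of two that divides $m$. Cut the positions $1,\dots,\ell$ of a run into *pieces* $(m-s(m),m]$, starting with $m=\ell$ and repeatedly replacing $m$ by $m-s(m)$. Such a piece belongs to the *line* $\xi=(i,y,m)$ and has the level $v$ of its run. Its expected total reward $f_\xi(v)\in[0,s(m)]$ is nonincreasing in $v\in[y_i,\Lambda]$. If episode $\sigma$ has $n_\sigma(\xi,v)$ such pieces, its value is $\sum_{\xi,v} n_\sigma(\xi,v)f_\xi(v)$ minus a known cost.

The policy keeps an interval $[L_\xi(v),U_\xi(v)]$ for each $f_\xi(v)$, initially $[0,s(m)]$. The endpoints are multiples of $1/T$. The intervals give each episode a lower and an upper value, whose difference is

$$W(\sigma)=\frac1T\sum_{(\xi,v,\theta)\in X}n_\sigma(\xi,v),\qquad X=\{(\xi,v,\theta):\ \theta\in\tfrac1T\mathbb Z,\ L_\xi(v)<\theta\le U_\xi(v)\}.$$

**Algorithm 2: Entropy Elimination**

Start with $\mathcal A$ equal to the set of all episodes and $\Delta=(d+1)\Lambda$.

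1. While some $\sigma\in\mathcal A$ has $W(\sigma)\ge\Delta/4$, perform the following *round*.
   - Among distributions $p$ on $X$ and $\pi$ on $\mathcal A$ that satisfy
   $$p(\xi,v,\theta)\le\frac4{T\Delta}\,\mathbb E_{\sigma\sim\pi}\,n_\sigma(\xi,v)\quad\text{on }X,\tag{1}$$
   choose a pair that maximizes the entropy of $p$.
   - Draw $N=\lceil K\Lambda\log^5T/\Delta\rceil$ episodes independently from $\pi$, and play them.
   - On each line, list this round's pieces by level, breaking ties by time. For each block $B$ of consecutive pieces, let $\hat f_B$ be the mean observed reward per piece, and put $\rho_B=\sqrt{4s(m)\log T/|B|}$. Impose the upper bound $\hat f_B+\rho_B$ at all levels at or above the largest level in $B$. Impose the lower bound $\hat f_B-\rho_B$ at all levels at or below the smallest. Round outwards to multiples of $1/T$, and intersect with the old intervals.
2. Delete from $\mathcal A$ every episode whose upper value is below the largest lower value in $\mathcal A$. Halve $\Delta$.
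3. If $\Delta\ge1$, return to Step 1. Otherwise, repeat any episode in $\mathcal A$ until time $T$.

If an interval ever becomes empty, the policy continues arbitrarily.

**Theorem 3.** *On every instance, Entropy Elimination has regret $\tilde O(T^{3/5})$ if $d=2$, and $\tilde O(T^{1-1/d})$ if $d\ge3$.*

Theorem 3 has the smaller exponent for $d<128$, and Theorem 2 for $d>128$.

### 3.3 *Lower Bounds on Utility Regret*

**Theorem 4.** *For every $d\ge16$, $\mathcal R_d(T)=\Omega\big(T^{1-1/(d-\log_2d-9)}\big)$.*

**Theorem 5.** *For every $d\ge2$, $\mathcal R_d(T)=\Omega\big(T^{(d+1)/(d+3)}\big)$. This holds even when every update costs exactly 1.*

Theorems 3 and 5 give $\mathcal R_2(T)=\tilde\Theta(T^{3/5})$ and $\mathcal R_3(T)=\tilde\Theta(T^{2/3})$. Theorems 2 and 4 give the $d-\log_2d$ law, including the coefficient of its logarithmic term. For $d\ge31$, the exponent in Theorem 4 exceeds $(d+1)/(d+3)$.

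**Remark 1.** *The costs used for Theorem 4 are concave and depend on $T$, as Definition 4 permits. We do not determine the exact exponent for any individual $d\ge4$.*

## 4. Proofs

We use the following lemma in all the upper bounds. Other notation is local to each subsection.

**Lemma 1.** *There is $g\in[0,1]$ such that $ng\le V_n\le ng+d$ for all $n$. Any $n$ consecutive time-slots of any schedule have value at most $ng+d$. The best episode has value at least $\Lambda g-d$.*

*Proof.* Applying the same update sets from a smaller age vector keeps the ages smaller. It therefore lowers no mean reward and raises no cost. Hence any $n$ consecutive time-slots have value at most $V_n$, and $V_n$ is subadditive. Let $g=\lim V_n/n=\inf V_n/n$.

Take an optimal schedule of length $n$ and update all components in its last time-slot. This loses at most $d$ and returns the system to $\mathbf 1$, which proves the last claim. Repeating the resulting schedule shows that $ng\ge V_n-d$. ∎

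### 4.1 *Proof of Theorem 1*

We delete short intervals from an optimal schedule, so that old components become younger and their ages can be rounded. Write $a_{(1)}\le\dots\le a_{(d)}$ for the sorted ages. The next lemma finds places where deletion is safe.

**Lemma 2.** *Let $Q\ge2$ be even, let $F_i=Q^{2^i}$, and let $0\le i<d$. If a schedule has $a_{(i+1)}(t)>F_i$, then $(t-F_i,t]$ contains an increasing sequence of at least $Q/(2\cdot d!)$ time-slots along which the age vector is nondecreasing.*

*Proof.* Ages at time $t$ are at most $t$, so the window lies within the schedule. We use induction on $i$. For $i=0$, all ages increase throughout the window.

Let $i\ge1$ and $H=(t-F_i/2,t]$. Suppose that $a_{(j+1)}(t')>F_j$ for some $t'\in H$ and $j<i$. Then the induction hypothesis at $t'$ suffices, because $F_j\le F_i/2$.

Otherwise, fix $d-i$ components whose ages at $t$ exceed $F_i$. On $H$, their ages increase and exceed $F_i/2\ge F_{i-1}$. The other $i$ components therefore hold the $i$ smallest ages. On $H$, they take at most

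$$i!\,F_0F_1\cdots F_{i-1}=i!\,F_i/Q$$

joint values. One of these values occurs at least $Q/(2\cdot i!)$ times, and these occurrences form the required sequence. ∎

*Proof of Theorem 1.* **The grid.** Put $\omega_j=\Lambda^{2^{-j}}$ and $w_k=\omega_{k+3}$. For $0\le k<\nu$, call $a$ *$k$-loose* if $a_{(i+1)}>\omega_{k+1-i}$ for some $0\le i\le k$. The *rank* of $a$ is the least such $k$, or $\nu$ if there is none.

If $a$ has rank $k<\nu$, obtain $\bar a$ by rounding each coordinate greater than $\Lambda/w_k$ down to a multiple of $w_k$. If $a$ has rank $\nu$, put $\bar a=a$. Let $G=\{\bar a:a\in[2\Lambda]^d\}$.

A vector of rank $k\ge1$ is not $(k-1)$-loose. Its $k$ smallest ages thus have at most $\omega_1\cdots\omega_k\le\Lambda$ joint values. Rank $\nu$ therefore contributes $O(\Lambda^{1+d-\nu})$ points to $G$. Rank $k<\nu$ contributes

$$O\big(\Lambda(3\Lambda/w_k)^{d-k}\big)=O\big(\Lambda^{1+(d-k)(1-2^{-k-3})}\big)$$

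points. Apply $2^x\ge x+\frac12$ with $x=\log_2d-k-3$, and note that $k2^{-k-3}\le\frac1{16}$. The exponent is less than $d-\log_2d+4$, as required.

**Cheap intervals.** Fix an optimal schedule of length $2\Lambda$. The *surplus* of a set of time-slots is its value minus $g$ times its size. By Lemma 1, the total surplus is nonnegative, and each interval has surplus at most $d$.

Suppose that $a(t)$ has rank $k<\nu$, and write $w=w_k$. Apply Lemma 2 with $Q=\omega_{k+1}=w^4$, so that $F_i=\omega_{k+1-i}\le\sqrt\Lambda$. Since $w\ge2\cdot d!$, we obtain $w^2+1$ time-slots in $(t-\sqrt\Lambda,t]$ with nondecreasing age vectors.

Keeping every $w$-th of these time-slots gives $w$ adjacent intervals of total surplus at most $d$. One of them, $I_t=[t_0,t_1)\subset(t-\sqrt\Lambda,t)$, satisfies

$$a(t_0)\le a(t_1),\qquad |I_t|\ge w_k,\qquad \text{surplus}(I_t)\le d/w_k.\tag{2}$$

**Choosing disjoint intervals.** Call a time-slot $t$ of rank $k<\nu$ *served* if it lies in a chosen interval, or if a chosen interval of length at least $w_k$ is contained in $[t-\Lambda/w_k,t)$. Process the ranks in increasing order, and the time-slots of each rank chronologically. Choose $I_t$ whenever $t$ is not yet served.

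When $t$ is processed, all previously chosen intervals have lengths between $w_k$ and $\sqrt\Lambda$. If one of them meets $I_t$, it either contains $t$ or lies in $(t-2\sqrt\Lambda,t)$. Since $2\sqrt\Lambda\le\Lambda/w_k$, the time-slot $t$ is then already served. The chosen intervals are therefore disjoint.

Choosing $I_t$ serves every time-slot of rank $k$ in $[t,t+\Lambda/(2w_k)]$. Hence at most $4w_k$ intervals are chosen for rank $k$. All chosen intervals together have surplus at most $4\nu d$ and length at most $4\nu\Lambda^{5/8}\le\Lambda$.

**Deleting them.** Delete the chosen intervals, and keep the update sets of the surviving time-slots. Let $a'(t)$ be the new age vector, indexed by the old time and frozen during deleted time-slots. By (2) and induction, $a'(t)\le a(t)$ at all surviving time-slots and at the endpoints of all deleted intervals.

Suppose that a surviving $t$ has rank $k<\nu$ and $a_i(t)>\Lambda/w_k$. Then component $i$ is not updated in $[t-\Lambda/w_k,t)$, and this window contains a deleted interval of length at least $w_k$. Hence $a_i'(t)\le a_i(t)-w_k$. It follows that every surviving time-slot satisfies

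$$a'(t)\le\overline{a(t)}\le a(t).$$

Give it the label $\overline{a(t)}$. The new schedule has $n\ge\Lambda$ time-slots and labelled value at least $ng-4\nu d$.

By Lemma 1, the time-slots after the first $\Lambda$ have labelled value at most $(n-\Lambda)g+d$. Discard them, and update all components in the last remaining time-slot. The labelled value is now at least $\Lambda g-(4\nu+2)d\ge V_\Lambda-(4\nu+3)d$. ∎

### 4.2 *Proof of Theorem 2*

*Proof.* Note that $\Lambda=\Theta(T^{1/D})$ and $|G|=O(\Lambda^{D-3})$. Put $\rho=\sqrt{2\log T}/\Lambda$.

Each reward filed under $\gamma$ has conditional mean at least $\mu(\gamma)$. By the Azuma–Hoeffding inequality, the probability that a given batch is completed with mean below $\mu(\gamma)-\rho$ is at most $e^{-2\Lambda^2\rho^2}=T^{-4}$. There are at most $|G|T$ batches to consider. So, except with probability $O(T^{-2})$, we have $U\ge\mu$ on $G$ at all times. On this event, Theorem 1 and Lemma 1 give

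$$\sum_{t\le T}[U(\gamma(t))-c(t)]\ge V_T-O(T/\Lambda+\Lambda).\tag{3}$$

Fix a label, and let $m_1,m_2,\dots$ be its batch means, with $m_0=1$. A reward in batch $j$ is collected with $U=m_{j-1}+\rho$, unless batch $j-1$ was completed in the same episode. There are at most $\Lambda$ exceptions per completed batch, and hence at most $T/\Lambda$ over all labels.

The sum of $m_{j-1}-r(t)$ over the completed batches of one label equals $\Lambda^2\sum_j(m_{j-1}-m_j)\le\Lambda^2$. Its unfinished batch adds at most $\Lambda^2$. Therefore, on every sample path,

$$\sum_{t\le T}[U(\gamma(t))-r(t)]\le T\rho+T/\Lambda+2|G|\Lambda^2=O\big(T\sqrt{\log T}/\Lambda\big).$$

Subtract this from (3) and take expectations. ∎

### 4.3 *Proof of Theorem 3*

The *gap* of an episode is the value of the best episode minus its own value. The *deficit* of a piece on line $\xi=(i,y,m)$ at level $v$ is $f_\xi(y_i)-f_\xi(v)\ge0$. The deficit is zero if $y_i<h$, since then $v=y_i$.

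**Lemma 3.** *Fix $i\in[d]$ and $j\ge0$. In an episode of gap at most $\Delta$, the pieces whose types $(i,y)$ have $y_i\ge2^j$ have total deficit at most $\Delta+\Lambda/2^j$.*

*Proof.* Add an update of component $i$ in every time-slot divisible by $2^j$. The cost rises by at most $\Lambda/2^j$, and no mean reward falls. The age of component $i$ is now always at most $2^j$, so each piece in question gains at least its deficit. The value cannot rise by more than $\Delta$. ∎

Call a round *accurate* if every $\hat f_B$ is within $\rho_B$ of its expectation $f_B$ given the episodes drawn.

**Lemma 4.** *Let $\Delta\ge1$, and let $\pi$ be supported on episodes of gap at most $\Delta$. With probability at least $1/2$, the $N$ episodes drawn have the following property: if the round is accurate, then afterwards $\mathbb E_{\sigma\sim\pi}W(\sigma)\le\Delta/8$.*

*Proof.* Let $\sigma_1,\dots,\sigma_N$ be the episodes drawn, and let $\sigma_0$ be one more independent draw. For a piece of $\sigma_e$ at level $v$, form the list of its line from the other $N$ episodes. Define the *charge* of the piece as the minimum of $s(m)$ and all the numbers

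$$f_{B^+}-f_{B^-}+2\rho_{B^+}+2\rho_{B^-}+2/T,$$

where $B^+$ is a block with levels at most $v$ and $B^-$ is a block with levels at least $v$. Let $W_e$ be the total charge of $\sigma_e$. After an accurate round, $W(\sigma_0)\le W_0$. By exchangeability, $\mathbb EW_0=\mathbb E\sum_eW_e/(N+1)$.

Fix a line $\xi$ with resolution $k$, and put $s=s(m)$. Suppose that it has $n$ pieces in the $N+1$ episodes, with total deficit $\Phi_\xi$. Number them by decreasing level, so that their means satisfy $f_1\le\dots\le f_n$. Each episode contributes at most $\Lambda/m$ of them, because they lie in distinct runs of length at least $m$. Put

$$b_j=\lfloor\min(j-1,\,n-j)/k\rfloor .$$

At most $8k\Lambda/m$ indices have $b_j<2\Lambda/m$, and each of these has charge at most $s$.

For every other index $j$, take the $b_j$ pieces on each side of $j$ and remove those from its own episode. Each resulting block has at least $b_j/2$ pieces. The charge of piece $j$ is therefore at most

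$$f_{j+b_j}-f_{j-b_j}+O\Big(\sqrt{s\log T/b_j}\Big)+2/T.$$

The square-root terms sum to $O(\sqrt{ksn\log T})$.

An increment $f_{l+1}-f_l$ occurs in $f_{j+b_j}-f_{j-b_j}$ only if $|j-l|\le j/k$. Since $k\ge2$ and $j\ge2k$, this forces $j\le2l$ and $l\ge k$. The increment thus occurs at most $4l/k+1\le5l/k$ times. Also,

$$\sum_l l(f_{l+1}-f_l)=\sum_j(f_n-f_j)\le\Phi_\xi .$$

Summing over lines, with $k,s,m,n$ depending on $\xi$, we obtain

$$\sum_eW_e\le\sum_\xi\Big[\frac{8k\Lambda s}{m}+O\big(\sqrt{ksn\log T}\big)+\frac{5\Phi_\xi}k\Big]+\frac{2(N+1)\Lambda}T.\tag{4}$$

Since $\sum_{m\le\Lambda}s(m)/m=O(\log^2T)$, we have $\sum_\xi ks/m=O(K\log^2T)$. A run of length $\ell$ has $O(\log T)$ pieces, each with $m\le\ell$, so $\sum_\xi mn=O(N\Lambda\log T)$. The Cauchy–Schwarz inequality now bounds the second term of (4).

For the third term, group the types with $y_i\ge h$ by $i$ and by the range $2^j\le y_i<2^{j+1}$. In such a group, $k\ge\kappa\Lambda/2^{j+1}$, and Lemma 3 applies. Altogether,

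$$\mathbb EW_0=O\left(\Big(\frac{K\Lambda}N+\sqrt{\frac{K\Lambda}N}\Big)\log^2T+\frac{\Delta+\log T}{\kappa}+\frac\Lambda T\right)=O\Big(\frac\Delta{\sqrt{\log T}}\Big).$$

This is at most $\Delta/16$ for large $T$. Apply Markov's inequality to $\mathbb E[W_0\mid\sigma_1,\dots,\sigma_N]$. ∎

*Proof of Theorem 3.* The completed rounds contain at most $T^2$ blocks. By Hoeffding's inequality, they are all accurate except with probability $2T^{-6}$.

Until the first inaccurate round, monotonicity ensures that every interval contains its $f_\xi(v)$. The best episode then remains in $\mathcal A$. All episodes in $\mathcal A$ have gap at most $\Delta$: this holds initially, and widths below $\Delta/4$ leave only gaps of at most $\Delta/2$ after Step 2.

Fix $\Delta$. The distributions $p$ that satisfy (1) for some $\pi$ form a compact convex set. This set is nonempty whenever a round starts, and it shrinks as $X$ shrinks. Let $p$ maximize the entropy $H$ on it. Optimality along the segment towards any feasible $p'$ gives $-\sum p'\log p\le H(p)$. If $p'$ is supported on $X'$, it follows that

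$$H(p')\le H(p)-\mathrm{KL}(p'\|p)\le H(p)+\log p(X').$$

Suppose that a round is accurate and has the property in Lemma 4. By (1), the new set $X'$ satisfies $p(X')\le(4/\Delta)(\Delta/8)=1/2$. So either Step 1 ends, or the maximum entropy falls by at least $\log2$.

The entropy lies between 0 and $\log|X|=O(\log T)$, and $\Delta$ takes $O(\log T)$ values. By Lemma 4, the expected number of rounds, up to the first inaccurate one, is $O(\log^2T)$. The gaps in each such round total at most $N\Delta=\tilde O(K\Lambda)$. If all rounds are accurate, the episode repeated in Step 3 has gap below 1. By Lemma 1, the regret is

$$\tilde O(K\Lambda+T/\Lambda).$$

It remains to bound $K$. In each type, $y_i$ is a largest coordinate of $y$, and some coordinate equals 1. Types with $y_i\le h$ thus contribute $O(\kappa h^{d-1})$.

If $y_i=\theta>h$, then a second coordinate also equals $\theta$, which requires $d\ge3$. There are $O(\theta^{d-3})$ such types, each of resolution $O(\kappa\Lambda/\theta)$. Summing over $\theta\le\Lambda$ gives $K=\tilde O(\Lambda^\beta)$ in all cases. The choice of $\Lambda$ completes the proof. ∎

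### 4.4 *Proof of Theorem 4*

We first construct a timing mechanism that uses only deadlines. We then encode it in a monotone reward function.

A *program* is a finite directed multigraph with timers that take values in $\mathbb N$. Each edge has a *reset set* of timers and a *guard*, which is a downward-closed set of timer vectors. An *execution* is a walk in which the timer vector lies in the guard of each edge as that edge is taken. After the step, the reset timers have value 1, and all others increase by 1.

A *$P$-clock* is a program with a start vertex and an end vertex that has two properties. Every execution from start to end has at least $P$ steps. From any initial timer values, some such execution has exactly $P$ steps.

**Lemma 5.** *Let $q\ge2$, $P=q^{2^\nu}$, $2\le n\le d$ and $B=(n-1)P+1$. There is a program with $\nu+n$ timers and $b=O(q\log P)$ edges, one of which is called the test, with the following properties. The reading of a test is the vector of values of the last $n$ timers when it is taken.*

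1. *In every execution, each test after the first has a reading with sum at least $B$.*
2. *Let $Y=\{y\in[P]^n:\sum_jy_j=B\}$. After a test, whatever the timer values, any $y\in Y$ can be made the next reading within $\ell=O(P\log P)$ steps.*

*The test resets no timer, and $|Y|\ge P^{n-1}/(n-1)!$.*

*Proof.* Run a $p$-clock repeatedly, and call each pass a *period*. Add a timer that must be reset exactly once per period, at a step that the execution may choose. Its *slack* in a period is the number of steps of that period after the reset.

Suppose that two consecutive periods have slacks $e$ and $e'$, and that the second has length $p'\ge p$. At the second reset, the timer has value $e+p'-e'$. Thus the guard "value at most $p+\delta$" on that reset forces

$$e'\ge e-\delta.\tag{5}$$

Equality is attainable when $p'=p$ and $0\le e-\delta<p$.

**Squaring a clock.** In the first period, require the new timer to be reset at the first step, without a guard. In later periods, use $\delta=1$. End after the first period with slack zero. The first slack is at least $p-1$, so (5) forces at least $p$ periods. Exactly $p$ periods of length $p$ are feasible. We have built a $p^2$-clock with one more timer.

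The vertices need only record, in addition, whether the period is the first and whether the reset has occurred. The number of edges therefore grows by a constant factor. A path with $q$ edges is a $q$-clock, so $\nu$ squarings give a $P$-clock with $\nu$ timers and $O(q)$ edges.

**The test.** Run this $P$-clock repeatedly with $n$ new timers, each reset exactly once per period. In the first period, timers $1,\dots,n-1$ are reset at the first step, and timer $n$ is reset at any step.

In each later period, the execution chooses a vector $\delta\in\mathbb Z^n$, and the reset of timer $j$ has the guard "value at most $P+\delta_j$". The allowed vectors have $\delta_j=2^u$ for one $j<n$, $\delta_n=-2^u$, and zeros elsewhere, with $1\le2^u\le P$. After any period, the execution may take the test, which is an unguarded edge back to the start. Recording $\delta$ and the timers already reset multiplies the number of edges by $O(\log P)$.

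The slacks of the first period sum to at least $(n-1)(P-1)$. By (5), this sum never decreases. Each entry of the reading is the last slack plus one, which proves property 1.

For property 2, begin with slacks $(P-1,\dots,P-1,0)$. Transfer $P-y_j$ units from timer $j$ to timer $n$, using one period per nonzero binary digit. All slacks stay in $[0,P-1]$, so equality in (5) is attainable throughout. Finally, $|Y|=\binom{P+n-2}{n-1}$. ∎

*Proof of Theorem 4.* Put $n=d-4-\nu$. Take the least $q\ge2$ for which $P^{n-1}\ge2T(n-1)!$. Then $|Y|\ge2T$ and $P=O(T^{1/(n-1)})$. Number the edges of the program $1,\dots,b$.

**Legal states.** Use two components as *metronomes*, two as *registers*, and the other $\nu+n$ as timers. An age vector is *legal* if it satisfies the following conditions.

1. The metronome ages are $(j,j+b)$ or $(j+b,j)$ for some *position* $j\in[b]$. In the first case, the first register is *written* and the second is *held*. In the second case, the roles are reversed.
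2. The held register has age $z^-+j$ for some edge $z^-\in[b]$.
3. If $j=1$, the timers of age 1 are exactly those reset by $z^-$. If $j>1$, no timer has age 1.
4. If $j=b$, the age $z$ of the written register is an edge that starts where $z^-$ ends. Moreover, the vector of values $\lceil a_i/b\rceil$ of the timers lies in the guard of $z$.

Consider a stretch of consecutive legal time-slots. Condition 1 forces the position to advance cyclically, with the registers changing roles after position $b$. The held register has age greater than $j$, so it has not been updated since the preceding position $b$. Thus $z^-$ is the edge written there.

By condition 3, timers are updated only at position $b$, and exactly as the written edge prescribes. From one position $b$ to the next, $\lceil a_i/b\rceil$ becomes 1 for an updated timer and increases by 1 for the others. Hence the edges written during a legal stretch form an execution.

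Conversely, every execution can be followed through legal states, using $b$ time-slots per step. To write $z$ at time $t$, update the register at time $t-z$.

**The instances.** A *test state* is a legal state at position $b$ in which $z$ is the test. For $y\in Y$, let $\psi_y(a)=0$ on illegal states. Let $\psi_y(a)=2$ on test states whose reading equals $y$ or has sum below $B$. Let $\psi_y(a)=1$ on all other legal states. Put

$$\varphi(k)=2\max(2b+1-k,\,0),\qquad s=\frac1{6db^2},$$

$$\mu_y(a)=s\Big(\psi_y(a)+\sum_i\varphi(a_i)\Big),\qquad c_i(k)=s\sum_{j\le k}\varphi(j).$$

These functions take values in $[0,1]$. The costs are nondecreasing and do not depend on $y$.

To check Assumption 2, increase one age $a_i$ by 1. If $a_i\le2b$, then $\varphi(a_i)$ falls by 2, while $\psi_y$ rises by at most 2. If $a_i>2b$ and $i$ is a metronome or register, then $\psi_y$ is unchanged. If $a_i>2b$ and $i$ is a timer, then $\psi_y$ cannot rise, because the guards and the set $\{y\}\cup\{y':\sum_jy'_j<B\}$ are downward closed.

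Each update costs exactly the $\varphi$-reward collected by that component since its previous update. The value of any schedule is therefore

$$s\sum_t\psi_y(a(t))+\text{a term in }[0,d].\tag{6}$$

**Finding $y$ is necessary.** Say that a schedule *finds* $y$ if it visits a test state with reading $y$. If it does not, property 1 of Lemma 5 shows that each maximal legal stretch has at most one time-slot with $\psi_y=2$. Successive stretches are separated by time-slots with $\psi_y=0$. Hence $\sum_t\psi_y(a(t))\le T+1$.

A scheduler that knows $y$ can use $2b$ time-slots to reach a legal state at position 1 with $z^-$ equal to the test. By property 2, it can then stay legal and produce the reading $y$ at least once every $b\ell$ time-slots. It obtains

$$\sum_t\psi_y(a(t))\ge T-2b+\Big\lfloor\frac{T-2b}{b\ell}\Big\rfloor .$$

By (6), every schedule that does not find $y$ falls short of $V_T$ by at least $sT/(b\ell)-O(1)$.

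**Finding $y$ is hard.** Define $\mu_\varnothing$ in the same way, but with $\psi=2$ only for readings of sum below $B$. Under $\mu_\varnothing$, a policy finds at most $T$ elements of $Y$. Since $|Y|\ge2T$, some $y$ is found with probability at most $1/2$.

The functions $\mu_y$ and $\mu_\varnothing$ differ only at test states with reading $y$. The two processes can thus be coupled to agree until $y$ is found, and the same probability bound holds under $\mu_y$. No schedule has value above $V_T$, so the regret under $\mu_y$ is at least

$$\frac{sT}{2b\ell}-O(1)=\Omega\Big(\frac T{Pq^3\log^4T}\Big)=\Omega\Big(\frac{T^{1-(1+3/d)/(n-1)}}{\log^4T}\Big).$$

Here we used $q=P^{2^{-\nu}}\le P^{1/d}$. Finally,

$$\frac{n-1}{1+3/d}>n-4>d-\log_2d-9,$$

and the strict inequality absorbs the logarithmic factor. ∎

### 4.5 *Proof of Theorem 5*

*Proof.* Let $c_i\equiv1$. Let $L$ be the least even integer above $CT^{1/(d+3)}$, where $C$ is a large constant depending on $d$. Put

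$$s=\frac2{L(L-1)},\qquad\varphi(k)=s\max(L-k,\,-1),\qquad\mu_0(a)=\frac12+\sum_i\varphi(a_i).$$

For each of the $J=(L/2)^{d-1}$ vectors $x\in\{1\}\times[L/2]^{d-1}$, let

$$\Gamma_x=\{x+j\mathbf 1:0\le j<L/2\}.$$

These sets are disjoint. Let $\mu_x$ equal $\mu_0+s$ on $\Gamma_x$ and $\mu_0$ elsewhere. Any unit increase of one age that enters $\Gamma_x$ lowers $\mu_0$ by $s$, so $\mu_x$ is nonincreasing. For large $L$, all means lie in $[1/4,3/4]$.

Let $N_x$ be the number of time-slots spent in $\Gamma_x$. We have $\sum_{k\le\ell}\varphi(k)\le1$ for all $\ell$, with equality at $\ell=L$. So every schedule has value at most $T/2+d+sN_x$ under $\mu_x$.

Now update component $i$ in the time-slots $t\equiv1-x_i\pmod L$. This schedule is in state $x$ at times $L+1,2L+1,\dots$, and its value is at least $T/2-d+s(T-L)/2$. The regret of any policy under $\mu_x$ is therefore at least

$$s\,(T/2-\mathbb E_xN_x)-2d-1.\tag{7}$$

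Choose $x$ with $\mathbb E_0N_x\le T/J$. By the divergence decomposition [18], the KL-divergence from the law of the history under $\mu_0$ to its law under $\mu_x$ is the expected sum of the per-slot divergences. It is thus at most $6s^2T/J$. Pinsker's inequality gives

$$\mathbb E_xN_x\le T/J+T\sqrt{3s^2T/J}\le T/4,$$

where the last step holds for large $C$ because $s^2T/J=O(T/L^{d+3})$. By (7), the regret is $\Omega(sT)=\Omega(T^{(d+1)/(d+3)})$. ∎
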